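# Reordering of Composed Probability Measures: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiroušek (1997) linked the cost of inference in a composition of low-dimensional probability measures to the freedom to reorder them. We determine how much freedom is needed. Call a sequence *$t$-flexible* if any $t$ of its measures can be moved to the front, in any order, without changing the right composition. For measures of dimension at most $d$, we prove that $d$-flexibility forces all orderings to give the same measure. A marginal on $k$ variables can then be computed from $k$ of the tables.

For every fixed $d\ge3$ this threshold is sharp. Every compositional model on binary variables can be encoded, with linearly many tables, in a $(d-1)$-flexible sequence of $d$-dimensional measures on four-valued variables. For such sequences of length $n$, deciding whether a $d$-dimensional marginal probability is nonzero is NP-hard, and is impossible in time $2^{o(n)}$ under the Exponential Time Hypothesis. Exact computation is #P-hard even when all the measures are copies of one strictly positive table on binary variables.

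## 1 NOTATION

Every variable $v$ of a finite set $V$ takes finitely many values. The marginal of a probability measure $P$ on a set $S$ of variables is written $P^{(S)}$. For $P$ on $K$ and $P'$ on $L$, the *right composition* of (Jiroušek 1997) is

$$P\triangleright P'=\frac{P\,P'}{P'^{(K\cap L)}}.$$

It is defined when $P'^{(K\cap L)}$ dominates $P^{(K\cap L)}$, with $0/0=0$. Operators are applied from left to right.

A *sequence* is a list of measures $P_1,\dots,P_n$ on sets $K_1,\dots,K_n$ covering $V$ for which

$$Q=P_1\triangleright\dots\triangleright P_n$$

is defined. Its *dimension* is $\max_i|K_i|$. We use three facts from (Jiroušek 1997).

- The composition of an initial segment is a marginal of $Q$.
- The sequence is *perfect* exactly when each $P_m$ is consistent with the composition of its predecessors, that is, agrees with it on their common variables (Lemma 8 there).
- All members of a perfect sequence are marginals of $Q$ (Theorem 2 there).

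An ordering of $P_1,\dots,P_n$ will be called *valid* if its right composition is defined and equals $Q$. For $t\ge1$, the sequence is *$t$-flexible* if every list of at most $t$ distinct indices begins some valid ordering. The case $t=1$ already implies flexibility in the sense of (Jiroušek 2011), where each variable must occur in the first measure of some valid ordering.

In a $t$-flexible sequence every $P_i$ is a marginal of $Q$, so every valid ordering is perfect. Moreover, a marginal on $t$ variables is obtained by composing at most $t$ measures that cover them. We ask when flexibility gives more than this.

**Example**

Let $P$ be the following measure on three binary variables.

Table 1: Prob. Measure $P$

| $x_1+x_2+x_3$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $P(x_1,x_2,x_3)$ | $\frac7{27}$ | $\frac5{27}$ | $\frac1{27}$ | $\frac2{27}$ |

Each variable equals 1 with probability $\frac13$, and any two are independent. Consider the sequence consisting of $P$ followed by its three one-dimensional marginals. An ordering is valid unless $P$ comes last, in which case it yields a product measure. The sequence is therefore 2-flexible but not 3-flexible. $\diamond$

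For fixed positive integers $d,t,k$, let $\mathrm M(d,t,k)$ be the following problem. The input is a $t$-flexible sequence of dimension at most $d$, given by tables of rational numbers, together with values of at most $k$ variables. The output is the probability of these values under $Q$.

Hardness refers to polynomial-time Turing reductions. We use the Exponential Time Hypothesis (ETH) through its consequence that satisfiability of 3-CNF formulae with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al. 2001). Theorem 4 will classify all the problems $\mathrm M(d,t,k)$.

## 2 BASIC PROPERTIES

We start with a form of the known maximum entropy property of perfect sequences (cf. Jiroušek 2011). The symbol $H$ denotes Shannon entropy under $Q$. For an ordering $\pi$, let $U_m$ be the union of its first $m$ sets, and put

$$s(\pi)=\sum_{m=1}^n H\bigl(K_{\pi(m)}\mid K_{\pi(m)}\cap U_{m-1}\bigr).$$

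**Lemma 1.** Let $Q$ be any measure on $V$ with $Q^{(K_i)}=P_i$ for all $i$. Then $s(\pi)\ge H(V)$, and the following are equivalent:

1. $s(\pi)=H(V)$;
2. for each $m$, the sets $K_{\pi(m)}$ and $U_{m-1}$ are conditionally independent given their intersection;
3. the composition in the ordering $\pi$ is defined and equals $Q$.

*Proof.*
The chain rule gives $H(V)=\sum_m H(K_{\pi(m)}\mid U_{m-1})$. Comparing the two sums term by term proves the inequality and the equivalence of 1 and 2. Condition 2 says that $Q^{(U_m)}=Q^{(U_{m-1})}\triangleright P_{\pi(m)}$ for each $m$. This implies 3 by induction. It also follows from 3, because initial segments compose to marginals. □

**Theorem 1.** If a sequence of dimension at most $d$ is $d$-flexible, then all its orderings are valid.

*Proof.*
By Lemma 1, it suffices to show that $s$ is unchanged when two neighbouring sets $K,L$ of an arbitrary ordering are exchanged. Let $U$ be the union of the sets preceding both, and let $C=(K\cap L)\setminus U$. When $K$ comes first, the two sets contribute

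$$H(C\mid K\cap U)+H\bigl(K\mid (K\cap U)\cup C\bigr)+H\bigl(L\mid (L\cap U)\cup C\bigr).$$

The exchange only replaces the first term by $H(C\mid L\cap U)$. We may therefore assume $C\ne\emptyset$.

Then $|K\cap U|\le d-1$. Choose at most $d-1$ of the preceding sets whose union $W$ satisfies

$$K\cap U\subseteq W\subseteq U.$$

These sets, followed by $L$, begin a valid ordering. Hence $L$ and $W$ are conditionally independent given $L\cap W$, and

$$H(C\mid K\cap U)\ \ge\ H(C\mid W)\ =\ H(C\mid L\cap W)\ \ge\ H(C\mid L\cap U).$$

The opposite inequality follows by interchanging $K$ and $L$. □

The theorem needs no positivity assumption. For fixed $d$, its hypothesis can be tested in polynomial time.

**Corollary 1.** A sequence of dimension at most $d$ is $d$-flexible if and only if every list of at most $d+1$ of its members is perfect.

*Proof.*
Necessity follows from Theorem 1.

For sufficiency, first consider two perfect orderings $\pi,\rho$ of the same measures, with compositions $Q_\pi,Q_\rho$. The numbers $s(\pi),s(\rho)$ depend only on these measures, so Lemma 1 gives

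$$H(Q_\pi)=s(\pi)\ge H(Q_\rho)=s(\rho)\ge H(Q_\pi).$$

Equality holds throughout, and Lemma 1 yields $Q_\pi=Q_\rho$.

It remains to show that all lists are perfect. Assume this for lists of length at most $m$. Let $R$ be the composition of one of them, and append a further measure $P_i$. The variables common to $R$ and $P_i$ are covered by at most $d$ members of the list. Moving these to the front does not change $R$, so their composition is a marginal of $R$. It is consistent with $P_i$ by assumption, and hence so is $R$. □

The sequences of Theorem 1 need not be decomposable. Given any graph, take for each edge $e=ij$ the uniform measure on the binary triples satisfying $x_e=x_ix_j$. Every ordering is valid. The probability that all $x_e$ vanish is proportional to the number of independent sets of the graph, which explains why we keep $k$ fixed.

The lower bounds rest on the following source of valid orderings. Fix a strictly positive measure $\mu_v$ for each variable, and write $\mu_S=\prod_{v\in S}\mu_v$. A measure $P=\mu_Kf$ on $K$ is *neutral* if $P^{(S)}=\mu_S$ for every proper subset $S$ of $K$. Equivalently, averaging $f$ over any one variable gives the constant 1. An ordering of a set system is *fresh* if each set contains a variable that lies in no earlier set.

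**Lemma 2.** Let all $P_i=\mu_{K_i}f_i$ be neutral. The composition in any fresh ordering is defined and equals

$$\mu_V\prod_{i=1}^n f_i.$$

Consequently, if every list of at most $t$ sets begins a fresh ordering, then the measures, taken in a fresh ordering, form a $t$-flexible sequence.

*Proof.*
If $U$ is the union of the sets preceding $K_i$, then $K_i\cap U$ is a proper subset of $K_i$. The denominator of this step is the positive measure $\mu_{K_i\cap U}$. The step therefore multiplies the current measure by $\mu_{K_i\setminus U}f_i$. □

## 3 ORDERINGS OF SET SYSTEMS

Fix $d\ge3$. We construct systems of $d$-element sets in which any $d-1$ sets begin a fresh ordering.

The basic block uses the standard replacement product of graphs. Let $p_1,\dots,p_r$ be a list of variables, called *ports*, where $r\ge4$ is even. Repetitions are allowed.

Form a multigraph $B$ on the integers modulo $r$. Consecutive nodes are joined by $d-2$ parallel edges, and opposite nodes $i,\ i+r/2$ by one edge. Every node has degree $2d-3$.

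Replace each node by a *cloud*, consisting of two cliques of size $d-1$ joined by a perfect matching. One vertex of the cloud is its *terminal*. The $2d-3$ edges of $B$ at the node are attached to the other vertices of the cloud, one to each. In the resulting simple graph $\Gamma$, terminals have degree $d-1$ and all other vertices have degree $d$.

Introduce a new *inner* variable for each edge of $\Gamma$. Identify each vertex with the set of variables on its edges, and add $p_i$ to the terminal of the $i$-th cloud. This system of $d$-element sets is the *adder* with ports $p_1,\dots,p_r$.

**Lemma 3.** The graph $\Gamma$ remains connected after deletion of a set $\mathcal A$ of vertices in either of the following cases:

1. $|\mathcal A|\le d-1$, and no cloud contains $d-1$ members of $\mathcal A$;
2. $\mathcal A$ lies in one cloud and contains its terminal.

*Proof.*
Every edge cut of $B$ has at least $d$ edges. Indeed, a cut separates a positive even number of consecutive pairs. If it separates at least four, it has at least $4(d-2)\ge d$ edges. If it separates two, one side is an arc of at most $r/2$ nodes. An edge to an opposite node leaves this arc, so the cut has at least $2(d-2)+1\ge d$ edges.

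In case 1, each cloud retains an edge of its matching and thus stays connected. At most $d-1$ edges of $B$ are lost, so the clouds stay connected to each other.

In case 2, the other clouds are connected along the cycle of $B$. Every surviving vertex of the affected cloud has a neighbour in one of them. □

A *network* is built from a set of *source* variables in stages $g=1,2,\dots$. A variable is *available* at a stage if it is a source or an output of an earlier stage. Stage $g$ adds the following sets.

- Any number of *product sets* $\{a,b,u_1,\dots,u_{d-2}\}$. Here $a,b$ are distinct available variables that are not both outputs of one stage. The $u_l$ are new variables, called the *private* variables of this set. No pair $\{a,b\}$ is used twice in the network.
- One adder. Its ports include $d$ new variables, each listed once, which form the set $Y_g$ of *outputs*. Its other ports are available variables or private variables of stage $g$.

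Terminals are never adjacent in $\Gamma$. It follows that **any two sets of a network share at most one variable**. Also, each set contains at most one member of each $Y_g$.

**Procedure**

Let a list of at most $d-1$ distinct sets of a network be prescribed.

**(a)** Write down the list. If it consists of $d-1$ vertices of one cloud and omits the terminal of that cloud, append this terminal. Denote the collection written so far by $\mathcal A$.

**(b)** Call a product set *urgent* if it is not in $\mathcal A$ and all its private variables are covered by $\mathcal A$. Append all urgent sets.

**(c)** For $g=1,2,\dots$, first append the remaining product sets of stage $g$. Then choose an output $y\in Y_g$ that is still uncovered. Delete the members of $\mathcal A$ from the graph of the $g$-th adder. Append the remaining vertices in order of non-increasing distance, in this graph, from the terminal containing $y$. $\diamond$

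**Lemma 4.** The Procedure can be carried out and yields a fresh ordering. If the prescribed list is empty, each set contains a variable that is neither a source nor a member of an earlier set.

*Proof.*
A set that meets at most $d-1$ earlier sets contains a new variable, because each of them covers at most one of its $d$ variables. Since $|\mathcal A|\le d$, this settles step (a).

Call terminals and product sets *exposed*. All other sets consist of inner variables, so they meet no product set and contain no output. The collection $\mathcal A$ has at most $d-1$ exposed members; if a terminal was appended, it is the only one.

Let there be $e$ urgent sets. For each urgent $K$, choose a terminal $T(K)\in\mathcal A$ containing a private variable of $K$. These $e$ terminals are distinct and contain no output, and $T(K)$ meets no product set other than $K$. Thus an urgent set meets at most $(d-1)-(e-1)$ members of $\mathcal A$ and at most $e-1$ other urgent sets. This settles step (b).

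The same count shows that steps (a) and (b) together cover at most $(d-1-e)+e=d-1$ members of each $Y_g$.

Consider stage $g$ in step (c). Each remaining product set has a private variable not covered by $\mathcal A$. Outside this set, that variable occurs only in the $g$-th adder, so it is still new.

Some $y\in Y_g$ was left uncovered by steps (a) and (b). It occurs only in one terminal of the $g$-th adder and in sets of later stages. Hence it is still uncovered, and its terminal is not in $\mathcal A$. By step (a) and Lemma 3, the remaining graph of the adder is connected. Every vertex other than the terminal of $y$ has a neighbour closer to that terminal. This neighbour is appended later, so the inner variable joining them is new. The terminal comes last and brings $y$.

For the empty list, steps (a) and (b) append nothing. The new variables found in step (c) are private variables, inner variables and outputs, and none of these is a source. □

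One more observation will handle queries on two variables.

**Lemma 5.** Let $d=3$, and let $Y_g=\{y_1,y_2,y_3\}$. Add to the network the set $\{y_1,y_2,y'\}$, where $y'$ is new. Every set of the enlarged system begins a fresh ordering.

*Proof.*
To begin with an old set, use Lemma 4 and put the added set last. To begin with the added set, follow it by a fresh ordering that starts with the terminals of $y_1$ and $y_2$ in the $g$-th adder. Both terminals bring new inner variables. The later sets are unaffected, since these terminals already cover $y_1$ and $y_2$. □

## 4 FLEXIBLE MODELS

Inference in Bayesian networks is NP-hard (Cooper 1990) and #P-hard (Roth 1996). Conditional lower bounds are also known for graphical models on arbitrary graphs of large treewidth (Chandrasekaran et al. 2008). These results choose the tables freely and do not provide flexible sequences. Even the conversion of a network into a perfect sequence, by Corollary 3 of (Jiroušek 1997), requires marginals of the kind they show to be hard.

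Our conversion computes no marginals of the composed measure. It borrows from the private circuits of (Ishai et al. 2003) the idea of storing a bit as a sum of shares and multiplying share by share. There, a few inspected wires must reveal nothing about the secret. Here, any $d-1$ tables must be able to start the composition, although each has only $d$ variables. Lemma 4 supplies this property.

**Theorem 2.** Fix $d\ge3$. Let $R$ be the composition of any sequence of rational measures on binary variables, with $S$ table entries in total. One can construct in polynomial time

- a $(d-1)$-flexible sequence of $O(d^4S)$ measures of dimension $d$, each of whose variables $v$ is a pair of bits $(\sigma_v,\tau_v)$, and
- a set $Y_w$ of $d$ of these variables for each variable $w$ of $R$,

such that, under the composition of the new sequence, the sums $\sum_{y\in Y_w}\sigma_y \bmod 2$ have joint distribution $R$.

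*Proof.*
All sums of bits are taken modulo 2.

**(a)** We first generate $R$ by a circuit with one fair input bit and two kinds of gates. An AND gate multiplies two bits. A $\theta$-gate adds to its argument an independent bit that equals 1 with probability $\theta$. The cases $\theta=0$ and $\theta=1$ give copying and negation. We can thus form the constant 0, and from it independent coins of any bias.

By the chain rule within each table, $R$ is a product of conditional distributions of single variables given earlier ones, with $O(S)$ entries in total. Conditional distributions given impossible values are chosen arbitrarily. A variable with $h$ conditioning variables is generated from $2^h$ coins by a selection tree with $O(2^h)$ gates. Finally, insert a separate copying gate on each wire entering an AND gate. The circuit has $O(S)$ gates.

**(b)** Build a network with one stage for each gate, in topological order. The input is represented by a set $Y_0$ of $d$ sources. For every node $g$ of the circuit put

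$$z_g=\sum_{y\in Y_g}\sigma_y.$$

Each set $K$ receives a binary function $c_K$, called its *check*, and a number $\theta_K$, which is zero unless stated otherwise.

Let $g$ be a $\theta$-gate with argument $h$. Its stage is just an adder whose $2d$ ports are the members of $Y_g\cup Y_h$. Every check is $c_K=\sum_{v\in K}\sigma_v$. For one set of the stage we put $\theta_K=\theta$. Each inner variable occurs twice, so the checks of the stage add up to

$$z_g+z_h.\tag{1}$$

Let $g$ be an AND gate with arguments $h,h'$. For every $a\in Y_h$ and $b\in Y_{h'}$ take a product set $K$ on the pair $a,b$, with

$$c_K=\sigma_a\sigma_b+\sum_{v\in K}\tau_v.$$

The copying gates ensure that these pairs satisfy the definition of a network. The ports of the adder are the outputs $Y_g$ and the members of all $d^2$ product sets, listed with multiplicity. Their number $d+d^3$ is even. The check of a set of the adder is a sum of one bit from each of its variables: $\sigma_v$ for inner variables and members of $Y_g$, and $\tau_v$ for the other ports. The inner variables and all the $\tau$'s cancel, so the checks of the stage add up to

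$$z_g+z_hz_{h'}.\tag{2}$$

**(c)** Let every $\mu_v$ be uniform. Put $P_K=\mu_Kf_K$, where $f_K=2\theta_K$ if $c_K=1$, and $f_K=2(1-\theta_K)$ otherwise. Every variable of $K$ has a bit whose change always changes $c_K$. Hence $P_K$ is a neutral probability measure. By Lemmata 2 and 4, these measures form a $(d-1)$-flexible sequence with composition $Q=\mu_V\prod_Kf_K$.

By the last assertion of Lemma 4, under $\mu_V$ each check is a fair bit independent of the sources and of the earlier checks. Therefore the sources and the checks are also independent under $Q$, the sources are uniform, and $Q(c_K=1)=\theta_K$. Formulae (1) and (2) now show that the $z_g$ have the same joint distribution as the nodes of the circuit. Each stage has $O(d^4)$ sets. □

The preceding construction uses zeros and four-valued variables. Neither is needed for the hardness of exact computation. We use the following case of the dichotomy theorem of (Bulatov, Grohe 2005): *if $A$ is a fixed symmetric $q\times q$ matrix with positive rational entries and rank at least two, then it is #P-hard to compute, for a multigraph $G$,*

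$$Z_A(G)=\sum_{\varphi:V(G)\to\{1,\dots,q\}}\ \prod_{ij\in E(G)}A_{\varphi(i)\varphi(j)}.$$

We may restrict $G$ to simple graphs. Indeed, subdividing every edge twice gives a simple graph $G'$ with $Z_A(G')=Z_{A^3}(G)$, and $A^3$ satisfies the same assumptions. Isolated vertices can also be discarded.

**Theorem 3.** Fix $d\ge3$ and rational numbers $\alpha\ne0$ and $\theta\in(0,1)\setminus\{\frac12\}$. Let $\mu(1)=\theta$ and $\mu(0)=1-\theta$, and suppose that

$$P(x_1,\dots,x_d)=\Bigl(1+\alpha\prod_{i=1}^d(x_i-\theta)\Bigr)\prod_{i=1}^d\mu(x_i)$$

is strictly positive. Then $\mathrm M(d,d-1,d)$ is #P-hard for sequences consisting of copies of $P$.

Positivity holds whenever $|\alpha|\le1$. Table 1 is the case $d=3$, $\theta=\frac13$, $\alpha=\frac{27}8$.

*Proof.*
Let $G$ be a nonempty simple graph without isolated vertices. Build a network with one stage. The vertices of $G$ are sources, and each edge $ij$ gives a product set on the pair $i,j$. The ports of the adder are the outputs $Y$ and every private variable, the latter listed twice. If $d$ is odd, add one more source and list it three times, so that the number of ports is even.

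Place a copy of $P$ on every set. Since $P$ is neutral, Lemmata 2 and 4 give a $(d-1)$-flexible sequence.

Write $\xi_v=x_v-\theta$ and $\xi_K=\prod_{v\in K}\xi_v$, and let $\mathbb E$ denote expectation under $\mu_V$. Then

$$\mathbb E\,\xi_v=0,\qquad m_2:=\mathbb E\,\xi_v^2=\theta(1-\theta),\qquad m_3:=\mathbb E\,\xi_v^3=m_2(1-2\theta)\ne0.$$

The $2^d$ values of $Q^{(Y)}$ determine the number

$$\mathbb E_Q\,\xi_Y=\mathbb E\Bigl[\xi_Y\prod_{K\text{ in the adder}}(1+\alpha\xi_K)\prod_{K\text{ a product set}}(1+\alpha\xi_K)\Bigr].$$

Expand the first product over subsets of the vertices of $\Gamma$, as in a loop expansion (cf. Chertkov, Chernyak 2006). If a subset contains exactly one end of some edge, that inner variable occurs to the first power and the term vanishes. Since $\Gamma$ is connected, only the empty subset and the full one remain. The empty subset contributes zero because of the factor $\xi_Y$.

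In the full term, every inner variable and every output contributes $m_2$. The extra source, if present, contributes $m_3$. Every private variable $u$ receives the factor $\xi_u^2$ from the adder. Averaging over the private variables of the edge $ij$ gives

$$\mathbb E_u\Bigl[\Bigl(1+\alpha\xi_i\xi_j\prod_u\xi_u\Bigr)\prod_u\xi_u^2\Bigr]=m_2^{d-2}(1+\beta\xi_i\xi_j),\qquad\beta=\alpha(1-2\theta)^{d-2}\ne0.\tag{3}$$

Consequently

$$\mathbb E_Q\,\xi_Y=c\;\mathbb E\prod_{ij\in E(G)}(1+\beta\xi_i\xi_j),$$

where $c\ne0$ is a product of known powers of $\alpha$, $m_2$ and $m_3$.

Write $\theta=p/q$ with positive integers $p,q$. Let $\eta$ be the vector with $p$ entries $1-\theta$ and $q-p$ entries $-\theta$, and put $A=\mathbf 1\mathbf 1^{T}+\beta\eta\eta^{T}$. This matrix has rank two. Its entries are positive, because the left side of (3) is positive. The last expectation equals $q^{-|V(G)|}Z_A(G)$, which completes the reduction. □

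The assumption $\theta\ne\frac12$ is needed. For $\theta=\frac12$, discard the sets that bring no new variable, as they do not affect the composition. The incidence vectors of the other sets are linearly independent modulo 2. The expansion of any moment $\mathbb E_Q\,\xi_S$ then has at most one nonzero term, which Gaussian elimination finds.

**Theorem 4.** Fix positive integers $d,t,k$. If $d\le2$, or $k\le t$, or $t\ge d$, then $\mathrm M(d,t,k)$ is solvable in polynomial time. In every other case:

1. it is #P-hard, even for copies of one fixed strictly positive measure on binary variables;
2. for four-valued variables, deciding whether the answer is nonzero is NP-hard, and under ETH this cannot be done in time $2^{o(n)}$, where $n$ is the length of the sequence.

*Proof.*
If $d\le2$, then $Q$ is a Bayesian network in which each variable has at most one parent. Local computations on this forest take polynomial time (Lauritzen, Spiegelhalter 1988).

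If $k\le t$ or $t\ge d$, choose at most $k$ measures covering the queried variables. They begin a valid ordering, by definition in the first case and by Theorem 1 in the second. Their composition is a marginal of $Q$ on at most $dk$ variables, and can be tabulated.

In the remaining cases $d\ge3$ and $d,k\ge t+1$. Suppose first that $t\ge2$. Theorem 3 in dimension $t+1$ gives assertion 1.

For assertion 2, write a 3-CNF formula with $m$ clauses as a circuit of $O(m)$ gates, each with at most two arguments. As in Cooper's reduction, we model this circuit on random inputs. Compose the uniform measures on the inputs and then, in topological order, the uniform measures on the graphs of the gate functions. The output equals 1 with positive probability exactly when the formula is satisfiable.

Apply Theorem 2 in dimension $t+1$. The result is a $t$-flexible sequence of length $O(m)$. In it, the event that the output equals 1 is a union of at most $4^{t+1}$ configurations of $t+1$ variables. This proves assertion 2.

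Finally, let $t=1$. Carry out both constructions in dimension 3, with queried variables $y_1,y_2,y_3$, and add the set $\{y_1,y_2,y'\}$. With any neutral measure on this set, Lemmata 2 and 5 give a 1-flexible sequence, and the old variables keep their distribution. For assertion 1, use another copy of $P$. Then

$$\mathbb E_Q\,\xi_{y'}\xi_{y_3}=\alpha m_2\,\mathbb E_Q\,\xi_{y_1}\xi_{y_2}\xi_{y_3}.$$

For assertion 2, use the uniform measure subject to $\sigma_{y'}=\sigma_{y_1}+\sigma_{y_2}$. The output of the circuit is then $\sigma_{y'}+\sigma_{y_3}$. In both cases the marginal on $\{y',y_3\}$ suffices. □

## 5 CONCLUSIONS

Rules for reordering compositions, and their use in inference, were developed in (Jiroušek 1997, 2011), (Jiroušek, Kratochvíl 2015) and (Bína et al. 2021). Theorems 1 and 4 show how far moving measures to the front can take us in a fixed dimension $d\ge3$. If any $d$ measures can be placed first, a marginal on $k$ variables requires only $k$ tables. If this is guaranteed only for $d-1$ measures, then under ETH a marginal on $d$ four-valued variables cannot be computed in time $2^{o(n)}$, while tabulating the whole joint measure takes time $2^{O(n)}$. The difficulty does not come from finding the orderings, since the Procedure finds them in polynomial time.

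Jiroušek (1997) conjectured that perfect sequences are the models admitting effective computational procedures. If this is understood to include exact marginalization in polynomial time, it fails even for $(d-1)$-flexible sequences, unless all #P functions are computable in polynomial time. The case $t=1$ of Theorem 4 also covers the query singled out in that paper. It is the conditional probability of one variable given another, with the conditioning variable in the first measure.

Our lower bounds concern exact values and, through the test for zero, relative approximation. Additive approximation of a marginal is always possible by sampling along the sequence. We have not determined whether relative approximation is hard at $t=d-1$ when the variables have only two or three values.
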